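\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\SU}{\mathrm{SU}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\title{\LARGE \bf A System-Independent Reference Control for Nearly Time-Optimal\\ Motion Planning of Driftless Systems on $\SU(n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For right-invariant driftless systems on $\SU(n)$ with $m$ bounded controls and normalized generators, we construct an explicit smooth control, depending on $m$ only, with the following property. If a system can reach a state in time $t\geq1$, then the trajectory produced by this control passes within $\delta$ of that state before time $Ct^{1+\epsilon}$. Here $\epsilon,\delta>0$ are arbitrary. The constant $C$ depends on $n,m,\epsilon,\delta$ but not on the system or the state; it comes from compactness and is not estimated. The control consists of loops built from nested powers of iterated commutators. We use these loops as periodic references in the Lyapunov method of Silveira, Pereira da Silva and Rouchon. For a controllable system and a suitable period, the tracking error then decays exponentially for every goal, with time constant $O(T_*^{1+\epsilon})$, where $T_*$ is the minimal time needed to approximate all gates. Two examples on $\SU(2)$ show that, in the first result, $\epsilon$ cannot be zero and that no exponent below $2$ is possible in the presence of a drift.
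\end{abstract}

\section{INTRODUCTION}

We study the driftless system
\begin{equation}\label{sys}
\dot X=\sum_{k=1}^m u_kH_kX,\qquad X(0)=I,
\end{equation}
where $H_1,\dots,H_m\in\su(n)$. Matrices carry the inner product $\langle A,B\rangle=\Re(\mathrm{tr}(A^\dag B))$ and its norm. The system is \emph{normalized} if $\|H\|^2=\sum_k\|H_k\|^2\leq1$, and a measurable control is \emph{admissible} if its Euclidean norm satisfies $|u(t)|\leq1$. We write $\mathcal R(t)$ for the set of states reached by admissible controls in time at most $t$.

In the \emph{periodic motion planning problem} of \cite{SPR09}, one seeks a periodic reference trajectory $X_r$ through a given goal $X_\infty\in\SU(n)$, together with continuous controls for which $X(t)-X_r(t)\to0$. The solution in \cite{SPR09} combines a fidelity-like Lyapunov function with a periodic reference control along which the linearized system is controllable. Coron's Return Method \cite{Cor92} shows that such a control exists, and \cite{SPR09} closes with the problem of determining a suitable one explicitly. Its simulations also suggest that this choice governs the speed of convergence. We therefore ask whether one explicit reference can serve all systems, and how much time is lost by not adapting it to the system.

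Our main result, Theorem~\ref{main}, shows that for fixed $n$ and $m$ the loss is smaller than any power of the optimal time. For each period $T$ we define a loop $u^T$ that depends neither on $n$ nor on $H$. Given $n,\epsilon,\delta$, for all large $T$ and all normalized systems, its trajectory passes within $\delta$ of every point of $\mathcal R(T^{1-\epsilon})$. Controllability is not assumed, and the comparison with the optimal time holds goal by goal. For controllable systems, Theorem~\ref{track} deduces that Lyapunov tracking of this reference converges at nearly the best possible worst-case rate. The Lyapunov correction, unlike the reference, uses the model.

The point of these statements is their uniformity in $H$. Control times are large when a system is close to an uncontrollable one \cite{BBZ,WB}. A fast control must then accumulate a weak coupling coherently, typically by meeting a resonance with precision $1/t$. Trying all systems on a grid of mesh $1/t$ costs a power of $t$ that grows with $n$. Independent random pulses accumulate the coupling diffusively and can require a time close to $t^2$ (Remark~\ref{random}).

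Controls with controllable linearization are known to be generic \cite{Cor92,Son92}. For quantum systems, \cite{SPR14} proves exponential convergence for almost every sine series with sufficiently many harmonics, and \cite{SPR16} treats systems with drift. Explicit periodic references on compact groups are given in \cite{Ara19} under an additional bracket condition. Random fields have been used to generate random unitaries \cite{BBK17} and to perform tomography \cite{Yan20}. To our knowledge, no system-independent control was previously known to approach the minimal time.

The proof draws on several known ideas. Powers of short words amplify small parameters in gate set tomography \cite{GST}, and the quantity they amplify is the analogue of Margulis' invariant \cite{Mar83}. Commutators produce elements close to the identity, as in the Solovay--Kitaev algorithm \cite{DN06}. Rescaling almost invariant vectors into cocycles is standard in rigidity theory \cite{Sha00}, and running all short programs goes back to \cite{Lev73}. The new step is an amplification, by commutators with an almost central element, of the couplings that powers miss. It needs no resonance and can be repeated over several unknown time scales.

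Section~II defines the reference, states Theorem~\ref{main} and solves the tracking problem. Section~III gives the two lower bounds. Theorem~\ref{main} is proved in the Appendix.

\section{MAIN RESULT}

A \emph{word} is an element of a free group, and $|w|$ is its reduced length. For words $x,y$, define the iterated commutators
\[
[y,x]_0=x,\qquad [y,x]_{j+1}=y\,[y,x]_j\,y^{-1}\,[y,x]_j^{-1}.
\]
We use $2m$ letters $\mathsf a_k,\mathsf b_k$, $1\leq k\leq m$. The value $w(H)\in\SU(n)$ of a word is obtained by substituting
\begin{equation}\label{letters}
\mathsf a_k=\exp(H_k/4),\qquad \mathsf b_k=\exp\big(H_k/(4\sqrt2)\big).
\end{equation}
Let $p_a=\lfloor2^{a/2}\rfloor$ for $a\in\mathbb N$, so that $p_{a+1}/p_a\to\sqrt2$.

\begin{definition}\label{prog}
Let $T\geq2$. A \emph{$T$-program} is a list of at most $\sqrt{\log T}$ words. Each of them is a letter or is obtained from earlier words $x,y$ of the list as
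\[
xy,\quad x^{-1},\quad x^{p_a}\ (p_a\leq T),\quad\mbox{or}\quad [y,x]_j\ (j\leq\log_2T).
\]
Consider the words that occur in $T$-programs, together with the empty word. Let $M_T$ be their number, and let $\cF_T$ be the set of those of length at most $T/(4M_T)$.
\end{definition}

For fixed $m$, each step of a program offers $O(\log^2T)$ choices. Hence
\begin{equation}\label{count}
N=|\cF_T|\leq M_T=T^{o(1)}\qquad(T\to\infty).
\end{equation}

Fix a smooth function with support in $(0,1)$, values in $[0,2]$ and integral $1$. Multiplying it by $\pm1/4$ or $\pm1/(4\sqrt2)$ and applying it to one input realizes a letter or its inverse in unit time. A word $w$ is \emph{played}, in time $|w|$, by realizing its letters from right to left.

\begin{definition}\label{ref}
Divide $[0,T]$ into $N$ equal slots, one for each $w\in\cF_T$, in lexicographic order. The control $u^T$ plays $w$ at the beginning of its slot, plays $w^{-1}$ at the end, and vanishes in between. It is extended with period $T$. The corresponding solution of (\ref{sys}) is denoted by $X_r^T$.
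\end{definition}

The control $u^T$ is smooth, satisfies $|u^T|\leq1/2$, and depends only on $m$ and $T$. The trajectory $X^T_r$ has period $T$ and equals $w(H)$ on the middle half of the slot of $w$.

\begin{theorem}\label{main}
For all $n,m$ and all $\epsilon,\delta\in(0,1)$, there is $T_0=T_0(n,m,\epsilon,\delta)$ with the following property. For every normalized system (\ref{sys}), every $T\geq T_0$ and every $Y\in\mathcal R(T^{1-\epsilon})$, some $w\in\cF_T$ satisfies
\[
\|w(H)-Y\|\leq\delta.
\]
In particular, $X_r^T$ passes within $\delta$ of $Y$ in each period.
\end{theorem}

Let $u^\infty$ consist of one period of each of $u^2,u^4,u^8,\dots$, in this order. The period of $u^T$ starts from $I$ and ends before time $2T$. This gives a single control for all time scales.

\begin{corollary}\label{single}
For all $n,m$ and $\epsilon,\delta>0$ there is $C$ such that, for every normalized system (\ref{sys}) and every $t\geq1$, the trajectory of $u^\infty$ passes within $\delta$ of each point of $\mathcal R(t)$ before time $Ct^{1+\epsilon}$.
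\end{corollary}

\begin{remark}
Every compact Lie group embeds in some $\SU(n)$. Since controllability is not required, both statements apply to driftless invariant systems on any such group.
\end{remark}

We now turn to motion planning. Assume that (\ref{sys}) is normalized and controllable. Let $T_*$ be the least time such that every point of $\SU(n)$ lies within $1/(8n)$ of $\mathcal R(T_*)$. It does not exceed the time needed to reach all states exactly. Since $\|X(t)-I\|\leq t\|H\|$, we have $T_*\geq1/\|H\|\geq1$. Choose
\begin{equation}\label{period}
T\geq\max\big\{T_0(n,m,\epsilon,\tfrac1{8n}),\ T_*^{1/(1-\epsilon)}\big\}.
\end{equation}
Given a goal $X_\infty$, put $X_r=X_r^TX_\infty$ and
\[
\psi(t)=\sin(\pi Nt/T),\qquad \phi_k=\psi\,X_r^\dag H_kX_r.
\]

Let $\xi\in\su(n)$ be a unit vector. The adjoint representation is irreducible, so the Haar mean of $\sum_k\langle Y^\dag H_kY,\xi\rangle^2$ is $\|H\|^2/(n^2-1)$. The square root of this sum is thus at least $\|H\|/n$ at some $Y$, and it is $2\|H\|$-Lipschitz in $Y$. By Theorem~\ref{main}, $X_r$ rests within $1/(4n)$ of $Y$ on the middle half of some slot, where $\psi^2\geq1/2$. Therefore
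\begin{equation}\label{gram}
\int_0^T\sum_{k=1}^m\langle\phi_k(t),\xi\rangle^2dt\geq\frac{T\|H\|^2}{16n^2N}.
\end{equation}
This Gramian bound replaces the rank condition at $t=0$ used in \cite{SPR09}.

Following \cite{SPR09}, let $V(W)=\Re(\mathrm{tr}(W))$ and consider the translated tracking error $W=\overline Z^\dag X^\dag X_r$, for a constant $\overline Z\in\SU(n)$. Apply the controls
\begin{equation}\label{fb}
u_k=u_k^T-\psi y_k,\quad y_k=fV(W\phi_k),\quad f=\frac1{T\|H\|^2}.
\end{equation}
Then $\dot W=W\sum_ky_k\phi_k$, and
\[
U=n-V(W)=\tfrac12\|W-I\|^2
\]
satisfies $\dot U=-|y|^2/f$.

We estimate the decrease of $U$ by the usual persistence of excitation argument \cite{And77}. Consider one period, let $W_0$ be the value of $W$ at its beginning, and write $\|\cdot\|_2$ for the $L^2$ norm on it. We have $y_k=-f\langle\phi_k,W\rangle$ and $\|W-W_0\|\leq\sqrt T\|H\|\|y\|_2$. Hence
\[
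\big\|(\langle\phi_k,W_0\rangle)_k\big\|_2\leq\frac{\|y\|_2}f+T\|H\|^2\|y\|_2=\frac{2\|y\|_2}f.
\]
If $W_0'$ denotes the orthogonal projection of $W_0$ on $\su(n)$, then (\ref{gram}) shows that $U$ decreases over the period by
\begin{equation}\label{drop}
\|y\|_2^2/f\geq\|W_0'\|^2/(64n^2N).
\end{equation}

Let $d$ be the bi-invariant Riemannian distance on $\SU(n)$. If $d(W,I)\leq1$, write $W=e^\xi$ with $\xi\in\su(n)$, $\|\xi\|=d(W,I)$, and let $\imath\theta_i$ be the eigenvalues of $\xi$. Since $U=\sum_i(1-\cos\theta_i)$ and $\langle\xi,W\rangle=\sum_i\theta_i\sin\theta_i$,
\[
\tfrac13\|\xi\|^2\leq U\leq\tfrac12\|\xi\|^2,\qquad \|W'\|^2\geq(\sin1)^2\|\xi\|^2\geq U.
\]
Suppose that $d(W,I)\leq1/2$ at the beginning of a period. From then on $U\leq1/8$, so $d(W,I)$ never reaches $1$. By (\ref{drop}), each period multiplies $U$ by at most $e^{-2T/\tau}$, where
\begin{equation}\label{tau}
\tau=128n^2NT.
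\end{equation}
After time $\tau$ we get $d(W,I)^2\leq3e^{-2}/8<1/16$. The left-translations of \cite{SPR09} can therefore follow a fixed schedule.

\begin{algorithm}\label{alg}
Write $X_\infty=e^{\Xi}$ with $\Xi\in\su(n)$ and $\|\Xi\|\leq2\pi\sqrt n$. Set $\ell_0=\lceil8\pi\sqrt n\rceil$ and $\overline Z_\ell=e^{(1-\ell/\ell_0)\Xi}$. For $1\leq\ell<\ell_0$, integrate (\ref{sys}) and (\ref{fb}) on $[(\ell-1)\tau,\ell\tau)$ with $\overline Z=\overline Z_\ell$. For $t\geq(\ell_0-1)\tau$, use $\overline Z=I$. \hfill$\blacksquare$
\end{algorithm}

Consecutive points $\overline Z_\ell$ are at distance at most $1/4$, and $\overline Z_0=X_\infty$. By induction, every stage starts with $d(W,I)\leq1/2$. The controls are continuous because $\psi$ vanishes at the switching times. They are admissible because $|y|\leq f\|H\|\|W-I\|\leq1/(2T\|H\|)\leq1/2$. In the last stage, $\|X-X_r\|=\sqrt{2U}$. Together with (\ref{count}), this proves the following result.

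\begin{theorem}\label{track}
Let (\ref{sys}) be normalized and controllable, let $\epsilon\in(0,1)$, and let $T$ satisfy (\ref{period}). For every $X_\infty\in\SU(n)$, Algorithm~\ref{alg} yields continuous admissible controls such that
\[
\|X(t)-X_r(t)\|\leq e^{\ell_0-t/\tau},\qquad t\geq\ell_0\tau,
\]
with $\tau$ as in (\ref{tau}). If equality holds in (\ref{period}), then
\[
\tau\leq C(n,m,\epsilon)\,T_*^{(1+\epsilon)/(1-\epsilon)}.
\]
\end{theorem}

\begin{remark}
No exponent below $1$ is possible. At a given time $t$, the point $X_r^T(t)X_\infty$ ranges over the whole group as the goal varies. If admissible controls achieve an error of at most $1/(8n)$ at time $t$ for all goals, then $t\geq T_*$. This remains true if $X_r^T$ is designed for the particular system.
\end{remark}

\section{QUANTUM MECHANICAL EXAMPLES}

Consider a spin-$\frac12$ particle, and let $S_i=-\imath\sigma_i/2$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. For a time interval $J$, let $(a_J,b_J)$ be the first column of the propagator over $J$. A \emph{flip} is a propagator with $|b_J|=1$. Matrix multiplication gives, for adjacent intervals,
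\begin{equation}\label{sub}
|b_{J\cup J'}|\leq|b_J|+|b_{J'}|.
\end{equation}

\begin{theorem}\label{lower}
There is $c>0$ such that the following holds for all large $t$ and every admissible $u:\mathbb R_+\to\mathbb R^2$.

(i) Some normalized driftless system on $\SU(2)$ can perform a flip in time $t$, whereas under $u$ it satisfies $|b_{[0,s]}|\leq1/2$ for all $s\leq ct\sqrt{\log t}$.

(ii) Some system $\dot X=(H_0+u_1H_1+u_2H_2)X$ on $\SU(2)$, with $\sum_{k=0}^2\|H_k\|^2\leq1$, can perform a flip in time $t$, whereas under $u$ it satisfies $|b_{[0,s]}|\leq1/2$ for all $s\leq ct^2/\log^2t$.
\end{theorem}

Thus Corollary~\ref{single} fails for $\epsilon=0$, whatever control replaces $u^\infty$. With a drift, it fails for every exponent below $2$.

\begin{proof}
Put $\mu=\pi/t$.

(i) For $\omega\in\mathbb R^2$ with $0<|\omega|\leq1$, let $\varpi=(-\omega_2,\omega_1)/|\omega|$ and consider
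\begin{equation}\label{ex1}
\dot X=\big((\omega\cdot u)S_3+\mu(\varpi\cdot u)S_1\big)X.
\end{equation}
The constant control $\varpi$ performs a flip in time $t$.

Let $J$ have length $\ell=\mu^{-1/2}$, and let $x$ be the primitive of $u$ that vanishes at the left end of $J$. In the frame rotating with the first term of (\ref{ex1}), variation of constants gives
\[
|b_J|\leq\mu|\Phi(\omega)|+(\mu\ell)^2,\qquad\Phi(\omega)=\int_Je^{-\imath\omega\cdot x}\,\varpi\cdot dx.
\]
We claim that
\begin{equation}\label{iso}
\int_{|\omega|\geq1/\ell}|\Phi(\omega)|^2\frac{d\omega}{|\omega|^2}=O(\ell^2).
\end{equation}
By approximation, we may assume that $x$ is polygonal. Close it by a chord, and let $\Theta$ be the winding number of the closed curve. The isoperimetric inequality \cite{BP71} gives $4\pi\int\Theta^2\leq(2\ell)^2$. By Green's formula, the integral defining $\Phi$, taken over the closed curve, has modulus $|\omega||\widehat\Theta(\omega)|$. Its contribution to (\ref{iso}) is $O(\ell^2)$ by Plancherel's theorem.

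The integral over the chord is bounded by $\min\{\ell,2/(|\omega||\cos\varphi|)\}$, where $\varphi$ is the angle between $\omega$ and the chord. The square of this bound has integral $O(\ell/|\omega|)$ in $\varphi$, so the chord also contributes $O(\ell^2)$. This proves (\ref{iso}).

Draw $\omega$ from $1/\ell\leq|\omega|\leq1$ with density $(2\pi|\omega|^2\log\ell)^{-1}$. Then $\mathbb E|b_J|=O(\mu\ell/\sqrt{\log t})$. Cutting $[0,L]$ into intervals of length $\ell$ and using (\ref{sub}), we find
\[
\mathbb E\sup_{s\leq L}|b_{[0,s]}|\leq\mu\ell+O\big(\mu L/\sqrt{\log t}\big).
\]
For $L=ct\sqrt{\log t}$, with $c$ small and $t$ large, this is less than $1/2$. Some $\omega$ therefore has the required property.

(ii) For $\omega\in[0,1]$, consider
\[
\dot X=(\omega S_3+\mu u_1S_1+\mu u_2S_2)X.
\]
The control $(\cos\omega s,\sin\omega s)$ gives $X(s)=e^{\omega sS_3}e^{\mu sS_1}$, which is a flip at $s=t$.

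Measure the time $s$ from the left end of an interval $J$, and let $(\alpha,\beta)$ be $e^{\imath\omega s/2}$ times the first column of the propagator under $u$. With $q=\mu(u_2-\imath u_1)/2$,
\[
\dot\alpha=-\bar q\beta,\quad\dot\beta=\imath\omega\beta+q\alpha,\quad(\alpha,\beta)(0)=(1,0).
\]
The solution is entire in $\omega$, and $|\alpha|^2+|\beta|^2\leq1$ when $\Im(\omega)\geq0$. At $\omega=\imath$ we have $|\beta|\leq\mu/2$, so $|1-\alpha|\leq\mu^2s/4$. For real $\omega$, $|\beta|^2=1-|\alpha|^2\leq2\Re(1-\alpha)$. Poisson's formula for the half-plane, applied at $\imath$, now yields
\begin{equation}\label{mean}
\mathbb E|b_J|^2\leq\pi\mu^2|J|,
\end{equation}
where $\omega$ is uniform on $[0,1]$.

Let $L$ be a power of $2$. An interval $[0,s]\subset[0,L]$ is the union of at most one dyadic interval of each length $1,2,\dots,L$ and a remainder shorter than $1$. For each length, the maximum of $|b_J|$ has mean at most $(\sum_J\mathbb E|b_J|^2)^{1/2}\leq\mu\sqrt{\pi L}$. By (\ref{sub}),
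\begin{equation}\label{chain}
\mathbb E\sup_{s\leq L}|b_{[0,s]}|\leq\mu+(1+\log_2L)\mu\sqrt{\pi L}.
\end{equation}
This is less than $1/2$ for $L\leq2ct^2/\log^2t$, if $c$ is small and $t$ is large.
\end{proof}

\begin{remark}\label{random}
Random pulses suffer the quadratic loss even without drift. Drive (\ref{ex1}) with independent letters, uniform among $\mathsf a_k^{\pm1},\mathsf b_k^{\pm1}$. The mean $A$ of their adjoint actions is a symmetric contraction. For an interval $J$ with integer endpoints, $\mathbb E|b_J|^2$ equals
\[
\langle S_3,(1-A^{|J|})S_3\rangle\leq|J|\langle S_3,(1-A)S_3\rangle\leq\mu^2|J|.
\]
Hence (\ref{mean}) and (\ref{chain}) hold again.
\end{remark}

\section{CONCLUDING REMARKS}

For normalized driftless systems of fixed dimension, the reference control of the Return Method can be written down once, at a cost in time smaller than any power of the optimum. The construction relies on running the dynamics backwards, and Theorem~\ref{lower} shows that a drift destroys the result. Inverses play a similar role in amplitude amplification \cite{TW25}.

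Our proof gives no value for $T_0$. It therefore says nothing about the dependence on $n$, or about performance at moderate periods. Also open are the exact size of the loss in Corollary~\ref{single}, which for the best possible control lies between $\sqrt{\log t}$ and $t^{o(1)}$, and whether the exponent $2$ can be attained with a drift.

\appendix

We prove Theorem~\ref{main} by contradiction, so we work with sequences. Their index is omitted, bars denote limits, and the constants in $O(\cdot)$ do not depend on the index. We pass to subsequences freely. Write $G=\SU(n)$, fix $\epsilon,\delta$, and put $\gamma=\epsilon/20$. A tuple \emph{generates} a closed subgroup $K$ if it generates a dense subgroup of $K$.

\begin{lemma}\label{rep}
There is a finite-dimensional orthogonal representation $\cV$ of $G$, containing the adjoint representation, with the following property. Each closed subgroup $K$ fixes a vector $v_K\in\cV$ whose stabilizer lies within $\delta/2$ of $K$, and $v_{aKa^{-1}}$ is continuous in $a\in G$.
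\end{lemma}

\begin{proof}
Let $\varphi$ be the probability density on $G$ proportional to $(n+V)^D$. For large $D$, $\int\|Y-I\|\varphi(Y)dY\leq\delta/4$. Let $\cV$ be the sum of $\su(n)$ and the space of real polynomial functions on $G$ of degree at most $D$, with the $L^2$ norm and the action by left translations. Put
\[
v_K(X)=\int_G\dist(Y,K)\varphi(X^\dag Y)\,dY,
\]
where $\dist$ refers to the matrix norm. This polynomial is invariant under $K$, has the stated continuity, and differs from $\dist(X,K)$ by at most $\delta/4$. If $X$ fixes it, then $v_K(X)=v_K(I)$, so $\dist(X,K)\leq\delta/2$.
\end{proof}

We write $gv$ for the action on $\cV$ and fix a Lipschitz constant $\lambda$ of the representation, for the operator norm. For $R\in G$, let $P_R$ be the orthogonal projector onto the fixed space of $R$ in $\cV$.

Consider words in letters $x_1,\dots,x_r$. Given $g\in G^r$ and $B\in\cV^r$, define the \emph{cocycle} $B(\cdot\,;g)$ by
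\[
B(x_i;g)=B_i,\quad B(ww';g)=B(w;g)+w(g)B(w';g).
\]
Expanding $w$ letter by letter gives $|B(w;g)|\leq|w||B|$ and
\begin{equation}\label{lip}
|B(w;g)-B(w;h)|\leq\lambda|w|^2|B|\max_i\|g_i-h_i\|.
\end{equation}
Let $\partial_gv=(g_iv-v)_i$. Its adjoint is $\partial_g^*B=\sum_i(g_i^{-1}B_i-B_i)$. If $B=\partial_gv$, then $B(w;g)=w(g)v-v$.

We call $B$ \emph{harmonic} for $g$ if $\partial_g^*B=0$. A non-zero harmonic $B$ is not of the form $\partial_gv$. The orthogonal projection of a harmonic $B$ onto a $g$-invariant subspace is harmonic.

The next lemma provides a bounded number of short words that detect every harmonic cocycle. They depend on the limit $\bar h$ and on a scale $\eta$, but not on $h$ itself, however slowly $h$ converges.

\begin{lemma}\label{test}
Let $\bar h\in G^r$ generate a connected closed subgroup $K$. There are finite sets of words $\mathcal X,\mathcal Y$ and integers $j=j(\eta)\leq\log_2(1/\eta)$ such that
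\[
\cT_\eta=\mathcal X\cup\{[y,x_i]_j:\ y\in\mathcal Y,\ 1\leq i\leq r\}
\]
has the following properties. For small $\eta>0$, its words have length at most $\eta^{-\gamma}$. Suppose that $\eta\to0$, that $h\to\bar h$ in $K^r$, and that $B\to\bar B$, with $\bar B\neq0$ harmonic for $\bar h$. Then eventually there are $x\in\cT_\eta$ and $R\in K$ such that
\begin{equation}\label{detect}
\|x(h)-R\|\leq\eta^2,\qquad|P_RB(x;h)|\geq\eta^\gamma,
\end{equation}
and the non-zero singular values of $R-1$ on $\cV$ stay bounded away from zero.
\end{lemma}

\begin{proof}
Let $\cV_0$ be the subspace fixed by the center of $K$. We construct $\mathcal Y$ for the case $\bar B\notin\cV_0^r$ and $\mathcal X$ for the case $\bar B\in\cV_0^r$.

\emph{Commutators.} Choose finitely many central elements $z$ of $K$ whose common fixed space is $\cV_0$. Choose $\sigma\in(0,1/2]$ such that all non-zero singular values of the operators $z-1$ are at least $2\sigma$. Take $\theta>0$ with $3\lambda\theta\leq\sigma$ and $2\theta\leq\sigma^{6/\gamma}$. For each $z$, put in $\mathcal Y$ a word $y$ with $\|y(\bar h)-z\|<\theta$. Let $j$ be the largest integer with $\sigma^j\geq\eta^{\gamma/2}$. Then
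\[
2^j\leq\eta^{-\gamma/2},\qquad(2\theta)^j=O(\eta^3).
\]
The length of $[y,x_i]_j$ is at most $2^j(1+2|y|)$, which is below $\eta^{-\gamma}$ for small $\eta$.

Suppose that $\bar B\notin\cV_0^r$. For one of the elements $z$, the projector $Q=1-P_z$ satisfies $Q\bar B\neq0$. It commutes with $K$. Eventually $\|y(h)-z\|<\theta$, so $y(h)-1$ is invertible on $Q\cV$ with inverse bounded by $1/\sigma$. Define
\begin{align*}
v&=(y(h)-1)^{-1}QB(y;h),\\
\beta(w)&=QB(w;h)-(w(h)-1)v.
\end{align*}
Then $v$ converges, and $\beta$ is a cocycle with values in $Q\cV$ and $\beta(y)=0$. Since $Q\bar B$ is harmonic and non-zero, it differs from $\partial_{\bar h}\bar v$. Hence $\beta(x_i)$ has a non-zero limit for some $i$.

Put $w_l=[y,x_i]_l$. As $z$ is central,
\begin{align*}
\|w_{l+1}(h)-I\|&=\|(y(h)-z)w_l(h)-w_l(h)(y(h)-z)\|\\
&\leq2\theta\min\{1,\|w_l(h)-I\|\}.
\end{align*}
Thus $\|w_l(h)-I\|\leq(2\theta)^l$ for $l\geq1$. Applying $\beta$ to the identity $w_{l+1}w_l=yw_ly^{-1}$ gives
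\[
\beta(w_{l+1})=\big(y(h)-w_{l+1}(h)\big)\beta(w_l).
\]
The operator in parentheses is within $3\lambda\theta\leq\sigma$ of $z-1$. Therefore $|\beta(w_j)|\geq\sigma^j|\beta(x_i)|$, and
\[
|B(w_j;h)|\geq\eta^{\gamma/2}|\beta(x_i)|-O(\eta^3).
\]
So (\ref{detect}) eventually holds with $x=w_j$ and $R=I$.

\emph{Fixed words.} Let $\rho$ be the maximal rank of $R-1$ on $\cV$ for $R\in K$, and call $R$ \emph{generic} if it attains this rank. Near a generic element of $K$ the rank is constant. There, $P_R$ is continuous and the non-zero singular values of $R-1$ are bounded away from zero.

We claim that, for each non-zero harmonic $\bar B\in\cV_0^r$, there is a word $x$ such that
\begin{equation}\label{marg}
x(\bar h)\mbox{ is generic},\qquad P_{x(\bar h)}\bar B(x;\bar h)\neq0.
\end{equation}
Choose an irreducible $K$-submodule $\cW\subset\cV_0$ on which $\bar B$ has a non-zero projection $B'$. The pairs $(B'(w;\bar h),w(\bar h))$ form a subgroup of $\cW\rtimes K$. Since $B'$ is harmonic, its affine action on $\cW$ has no fixed point.

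Compact linear groups are real algebraic \cite{OV}, so we may take the Zariski closure $\Gamma$ of this subgroup in $\cW\rtimes K$. The projection of $\Gamma$ to $K$ is a dense semialgebraic subgroup. It has non-empty interior and hence equals $K$. The intersection $\Gamma\cap\cW$ is a Zariski closed additive subgroup, hence a subspace, and it is $K$-invariant. If it were zero, $\Gamma$ would be a Lie group isomorphic to $K$, and averaging would give a fixed point. Therefore $\Gamma=\cW\rtimes K$.

The center of $K$ acts trivially on $\cW$, so the highest weights of $\cW\otimes\mathbb C$ lie in the root lattice. An irreducible representation with such a highest weight has zero as a weight \cite[\S13, \S21.3]{Hum}. Every element of $K$ lies in a maximal torus and thus fixes a non-zero vector of $\cW$. Consequently the Zariski open set
\[
\{(v,R)\in\cW\rtimes K:\ \dim\big((R-1)\cV+\mathbb Rv\big)=\rho+1\}
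\]
is non-empty, and it contains some $(B'(x;\bar h),x(\bar h))$. For its elements, $R$ is generic and $P_Rv\neq0$. Since $P_R$ commutes with the projection onto $\cW$, (\ref{marg}) follows.

The expression in (\ref{marg}) is linear in $\bar B$, so a finite set $\mathcal X$ of words serves all non-zero harmonic $\bar B\in\cV_0^r$. By continuity, the conclusion holds for such $\bar B$ with some $x\in\mathcal X$ and $R=x(h)$.
\end{proof}

For $g\in G^r$ and a closed subgroup $K$, put
\[
\eta(g,K)=\min_{a\in G}\Big(\sum_id(g_i,aKa^{-1})^2\Big)^{1/2}.
\]
Suppose that $g$ converges to a tuple generating a connected $K$. Then $\eta(g,K)\to0$. Any limit $\bar a$ of minimizers satisfies $K\subset\bar aK\bar a^{-1}$, and by comparing dimensions,
\begin{equation}\label{norm}
\bar aK\bar a^{-1}=K.
\end{equation}

The following proposition enlarges the limit group in a time close to $1/\eta$. Part (b) says that this time is not wasted: every weaker coupling is amplified by nearly the same factor.

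\begin{proposition}\label{amp}
Let $g\in G^r$ converge to a tuple generating a connected closed subgroup $K$, and suppose that $\eta=\eta(g,K)>0$. Along a subsequence, there is a list of words of length $O(\eta^{-1-2\gamma})$ whose values at $g$ form a tuple $g'$ with the following properties.

(a) The tuple $g'$ converges, and its limit generates a connected closed subgroup of dimension larger than $\dim K$.

(b) Given vectors $v\in\cV$ along any further subsequence, there are, after one more extraction, vectors $v'$ with
\[
|v'-v|=O(|\partial_{g'}v|),\qquad|\partial_gv'|=O(\eta^{1-5\gamma}|\partial_{g'}v|).
\]

(c) The list is obtained from $x_1,\dots,x_r$ by a bounded number of the operations of Definition~\ref{prog}, with exponents $p_a=O(\eta^{-1-\gamma})$ and depths $j\leq\log_2(1/\eta)$.
\end{proposition}

\begin{proof}
By (\ref{norm}), we may conjugate $g$ so that $a=I$ is a minimizer. Then
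\[
g_i=e^{\eta E_i}h_i,\qquad h_i\in K,\quad E_i\in\mathfrak k^\perp,\quad|E|=1,
\]
where $\mathfrak k^\perp$ is the orthogonal complement in $\su(n)$ of the Lie algebra of $K$. The limit $\bar h$ generates $K$. For every $\chi\in\su(n)$, the function $s\mapsto\sum_id(e^{s\chi}g_ie^{-s\chi},h_i)^2$ is minimal at $0$, where its derivative is $2\eta\sum_i\langle E_i,\chi-\Ad_{g_i}\chi\rangle$. Hence $\partial_g^*E=0$, and $\bar E$ is harmonic for $\bar h$.

Take $\cT_\eta$ from Lemma~\ref{test}, and let $x_*,R$ be given by that lemma for $B=E$. Put $\xi=\eta P_RE(x_*;h)$. Then $\xi\in\mathfrak k^\perp$, it commutes with $R$, and
\[
\eta^{1+\gamma}\leq\|\xi\|\leq\eta^{1-\gamma}.
\]
Choose $a\in\mathbb N$ with $1\leq p_a\|\xi\|\leq2$. Choose also an exponent $p$ from the sequence $p_0,p_1,\dots$ with $\frac12\eta^{-1+4\gamma}\leq p\leq\eta^{-1+4\gamma}$. Our list is
\[
x_1,\dots,x_r,\qquad x^p\ \ (x\in\cT_\eta),\qquad x_*^{p_a},\ \ x_*^{p_{a+1}}.
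\]
The length bound and (c) are immediate.

\emph{Proof of (a).} For $x\in\cT_\eta$ we have $\|x(g)^p-x(h)^p\|\leq p\eta^{1-\gamma}\to0$. So the limits of all but the last two entries of $g'$ lie in $K$.

Moving the factors $h_i^{\pm1}$ to the right in $x_*(g)$ and using (\ref{detect}), we obtain
\[
x_*(g)=\big(I+\eta E(x_*;h)\big)R+O(\eta^{2-2\gamma}).
\]
The bound on the singular values of $R-1$ allows us to write $\eta E(x_*;h)=\xi+\chi-\Ad_R\chi$, with $\chi\in\su(n)$ and $\|\chi\|=O(\eta^{1-\gamma})$. Therefore
\[
x_*(g)=e^\chi e^\xi Re^{-\chi}+O(\eta^{2-2\gamma}).
\]
For $p'\in\{p_a,p_{a+1}\}$, it follows that
\[
x_*(g)^{p'}=e^{p'\xi}R^{p'}+O(\eta^{1-3\gamma}).
\]
Along a subsequence, $p_a\xi$ tends to a non-zero $\zeta\in\mathfrak k^\perp$, and $p_{a+1}\xi\to\sqrt2\zeta$. The limit of $g'$ thus generates the same closed group as $K$, $e^\zeta$ and $e^{\sqrt2\zeta}$. This is the closed group generated by $K$ and $\exp(\mathbb R\zeta)$, which is connected and has larger dimension.

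\emph{Proof of (b).} Put $\varrho=|\partial_{g'}v|$, so that $|\partial_gv|\leq\varrho$. The positive semidefinite operators $\Delta=\partial_g^*\partial_g$ converge. Their eigenvalues split into those that tend to zero and those that stay bounded away from zero. Let $v'$ be the spectral component of $v$ for the first group. Then $|v-v'|=O(\varrho)$.

Put $\kappa=|\partial_gv'|$. We may assume that $\kappa>0$. The unit vector $B=\partial_gv'/\kappa$ satisfies
\[
|\partial_g^*B|^2=\frac{|\Delta v'|^2}{\langle\Delta v',v'\rangle}\to0,
\]
so $\bar B$ is harmonic for $\bar h$. Now let $x\in\cT_\eta$ and $R$ be given by Lemma~\ref{test} for this $B$. By (\ref{lip}) and (\ref{detect}), eventually
\[
|P_RB(x;g)|\geq\tfrac12\eta^\gamma,\qquad\|x(g)-R\|\leq2\eta^{1-\gamma}.
\]
We have $B(x^p;g)=\sum_{l<p}x(g)^lB(x;g)$, with $|B(x;g)|\leq\eta^{-\gamma}$ and $P_RR^l=P_R$. Hence
\[
|P_RB(x^p;g)|\geq p\big(\tfrac12\eta^\gamma-2\lambda p\eta^{1-2\gamma}\big)\geq\tfrac18\eta^{-1+5\gamma}
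\]
for small $\eta$. On the other hand, $x(g)^p$ is an entry of $g'$, so
\[
\kappa|B(x^p;g)|=|x(g)^pv'-v'|\leq\varrho+2|v-v'|=O(\varrho).
\]
The last two estimates give $\kappa=O(\eta^{1-5\gamma}\varrho)$.
\end{proof}

We can now prove Theorem~\ref{main}.

\begin{proof}
If the theorem fails, there is a sequence of normalized systems $H$, periods $T\to\infty$ and states $Y\in\mathcal R(T^{1-\epsilon})$ such that
\begin{equation}\label{contra}
\|w(H)-Y\|>\delta\qquad\mbox{for all }w\in\cF_T.
\end{equation}
We may assume that $H$ and $Y$ converge. Put $\alpha=1-\epsilon/2$, and note that
\[
\alpha(1+2\gamma)<1,\qquad\alpha(1-5\gamma)>1-\epsilon.
\]

Let $g^0$ be the tuple (\ref{letters}). As $\sqrt2$ is irrational, its limit generates the same closed group $K_0$ as the one-parameter groups $\exp(\mathbb R\bar H_k)$, so $K_0$ is connected. Given $g^i$ and $K_i$, put $\eta_i=\eta(g^i,K_i)$. If $\eta_0\cdots\eta_i<T^{-\alpha}$ along a subsequence, restrict to it and stop. Otherwise, Proposition~\ref{amp} produces $g^{i+1}$ and $K_{i+1}$. The dimension of $K_i$ increases, and $K_i=G$ forces $\eta_i=0$. The process therefore stops at some $q\leq n^2-1$, with
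\begin{equation}\label{stop}
\eta_0\cdots\eta_{q-1}\geq T^{-\alpha}>\eta_0\cdots\eta_q.
\end{equation}

We first show that $\bar Y$ is close to $K=K_q$. Let $a$ be a minimizer in the definition of $\eta_q$, and put $v^q=v_{aKa^{-1}}$. By Lemma~\ref{rep} and (\ref{norm}), $v^q\to v_K$ and $|\partial_{g^q}v^q|=O(\eta_q)$. Apply Proposition~\ref{amp}(b) at the stages $q-1,\dots,0$. By (\ref{stop}), this yields $v\to v_K$ with
\[
|\partial_{g^0}v|=O\big((\eta_0\cdots\eta_q)^{1-5\gamma}\big)=o(T^{-1+\epsilon}).
\]
For $s$ in a bounded real interval,
\[
|s|=O\big(|e^{\imath s/4}-1|+|e^{\imath s/(4\sqrt2)}-1|\big),
\]
because the sum vanishes only at $0$, and there to first order. Applying this to the spectrum of the infinitesimal action of $H_k$ on $\cV$ gives $|H_kv|=o(T^{-1+\epsilon})$. Along an admissible trajectory, $|\frac{d}{dt}X^{-1}v|\leq\sum_k|H_kv|$. Hence $|Y^{-1}v-v|\to0$, and $\bar Y$ fixes $v_K$. By Lemma~\ref{rep}, $\bar Y$ lies within $\delta/2$ of $K$.

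Since the limit of $g^q$ generates $K$, there is a fixed word $w'$ such that eventually $\|w'(g^q)-Y\|<\delta$. Substitute the successive lists of words into $w'$. This gives a word $w$ in the letters $\mathsf a_k,\mathsf b_k$ with $w(H)=w'(g^q)$ and, by (\ref{stop}),
\[
|w|=O\big((\eta_0\cdots\eta_{q-1})^{-1-2\gamma}\big)=O(T^{\alpha(1+2\gamma)}).
\]
By (\ref{count}), eventually $|w|\leq T/(4M_T)$. By Proposition~\ref{amp}(c), $w$ is produced by a bounded number of operations. Since $\eta_i\geq T^{-\alpha}$ for $i<q$, their exponents are eventually at most $T$ and their depths at most $\log_2T$. Thus $w\in\cF_T$ for large $T$, which contradicts (\ref{contra}).
\end{proof}

\end{document}
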